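# Mirror Descent for Losses Driven by a Poisson Flow: Regret Below $\sqrt T$ on Most Horizons under I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A convex loss on a compact set is incurred at the jumps of a Poisson process with unknown bounded intensity. Each jump reveals a subgradient with additive i.i.d. noise of finite variance. Nazin, Anulova and Tremba bounded the mean regret by $O(\sqrt T)$. Under their assumptions, for every $\kappa<1/2$, we construct a horizon-free strategy that keeps this order at all horizons, with a larger constant, and has regret $O(\sqrt T/\log^\kappa T)$ outside a set of horizons of logarithmic density zero. Uniformly in the dimension, the exponent cannot exceed $1/2$. The two guarantees are also incompatible, uniformly in the dimension, for noise that is independent but not identically distributed. When the noise variance in each single direction is sufficiently small, a second strategy attains the exponent $1/2$ and the optimal coefficient of $\sqrt T$. Neither strategy is claimed to be computationally efficient.

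## I. INTRODUCTION

Nazin, Anulova and Tremba [1] applied the mirror descent method [2], [3] to losses arriving at the jumps of a Poisson process of intensity at most $\bar\lambda$. Their main theorem bounds the mean regret at every horizon by
$$\mathcal R_T\le 2\sqrt2\,K\sqrt{\bar\lambda T+1},\qquad K^2=(L^2+\sigma^2)\bar V/\alpha. \tag{1}$$
The notation is recalled in Section II. The usual analysis of dual averaging (cf. [4]) lowers the coefficient to $2$, or to $\sqrt2$ when the horizon is known. Faster rates are known under growth conditions on the loss [4], [5]. Without such conditions, Hinder and Jiang [6] obtain error $o(n^{-1/2})$ after $n$ observations for each fixed finite-dimensional problem, together with a matching asymptotic lower bound.

The lower bounds of order $\sqrt T$ use a different loss function for each $T$. We ask at how many horizons *one* function can be that hard. Steps of size $(k\log k)^{-1/2}$ gain almost a factor $\sqrt{\log T}$ at most horizons, but can lose this factor at others. Theorem 1 obtains nearly the same gain while losing only a constant factor at the worst horizons. To our knowledge, no earlier method has both properties. Theorem 3 shows that they cannot follow from an argument that treats the noise only as a martingale difference.

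Theorem 2 gives sharp constants when the directional variance of the noise is small. An unknown horizon then costs nothing asymptotically. For adversarial linear losses it costs a factor of about $1.307$, even on an interval [7].

Several tools are borrowed. The multiplicative weights are those of Prod [8], with the unequal initial weights of [9], [10]. The quadratic correction of the loss and the weighting by learning rates come from MetaGrad [11]. Attaching a learner to each region follows [12], successive elimination follows [13], and Theorem 2 imitates Polyak's step rule [14]. The main new ingredient is a long-lived family of slow learners, one for each cell of a covering in the metric defined by the noise.

## II. PROBLEM STATEMENT

### A. Notation and Control Criterion

Let $\Theta\subset\mathbb R^N$ be convex and compact, and let $\|\cdot\|$ and $\|\cdot\|_*$ be dual norms. The unknown loss $Q:\Theta\to\mathbb R$ is continuous and convex. It has a fixed Borel subgradient $\partial Q$, a minimizer $\theta^*$ and minimum $Q^*$.

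At the $k$-th jump of a counting process $X$, the current control $x_k\in\Theta$ incurs loss $Q(x_k)$, and the oracle returns
$$g_k=\partial Q(x_k)+\xi_k .$$
As in [1], a strategy chooses $x_k$ as a measurable function of $g_1,\dots,g_{k-1}$. Put
$$\Delta_k=\mathbb EQ(x_k)-Q^*,\qquad R(n)=\sum_{k\le n}\Delta_k,\qquad \mathcal R_T=\mathbb E\sum_{k\le X_T}\bigl(Q(x_k)-Q^*\bigr).$$
We also consider the logarithmic average of the regret coefficient,
$$\mathcal A(\nu)=\frac1{\log\nu}\int_1^\nu\frac{\mathcal R_{t/\bar\lambda}}{\sqrt t}\,\frac{dt}t,\qquad \nu\ge2 .$$
Bound (1) gives only $\mathcal A(\nu)=O(K)$. Throughout, $C$ denotes absolute constants, and $C_\kappa$ denotes constants depending only on $\kappa$.

### B. Assumptions

**A1.** $\|\partial Q\|_*\le L$ on $\Theta$.

**A2.** $X$ is a Poisson process with random intensity at most $\bar\lambda$, independent of the noise.

**A3.** The $\xi_k$ are i.i.d., with $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|_*^2\le\sigma^2$. Their law is unknown.

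A proxy function $V:\Theta\to[0,\bar V]$ is given. It is lower semicontinuous and $\alpha$-strongly convex with respect to $\|\cdot\|$. We assume $K>0$.

By A2, $\mathcal R_T=\mathbb ER(X_T)$.

## III. MIRROR DESCENT ALGORITHMS

### A. Proxy-Function Properties

In the algorithms and their analysis we rescale $V$, the norm and the loss so that
$$\bar V=\alpha=L^2+\sigma^2=K=1.$$
Strong convexity at a midpoint gives $\operatorname{diam}\Theta\le\sqrt8<3$. Thus $Q-Q^*\le3$. Also $\mathbb E\|g_k\|_*^2\le2$.

For a convex compact $S\subset\Theta$, let
$$W_S(z)=\max_{x\in S}\{-\langle z,x\rangle-V(x)\},$$
and let $\pi_S(z)$ be the maximizer. The gradient $\nabla W_S=-\pi_S$ is $1$-Lipschitz [3]. For $u\in S$, the function
$$F_{S,u}(z)=V(u)+\langle z,u\rangle+W_S(z)$$
is nonnegative, and $F_{S,u}(0)\le1$.

Apply the quadratic upper bound for $W_S$ first at $z+\eta\mathbb Ev$ and then at $z$. For a random vector $v$ and $\eta\ge0$, this gives
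$$\mathbb EF_{S,u}(z+\eta v)\le F_{S,u}(z)-\eta\langle\mathbb Ev,\pi_S(z)-u\rangle+\tfrac{\eta^2}2\bigl(\|\mathbb Ev\|_*^2+\mathbb E\|v-\mathbb Ev\|_*^2\bigr). \tag{2}$$
A single application at $z$ shows that the last bracket may be replaced by $\mathbb E\|v\|_*^2$.

A *plain run* of length $m$ on $S$ starts at $z=0$, plays $\pi_S(z)$, and adds $\sqrt{2/m}\,g$ to $z$ after each reply. By (2), its mean regret relative to $\min_SQ$ is at most $\sqrt{2m}$.

### B. Algorithm 1: Arbitrary I.I.D. Noise

A *round* consists of two consecutive jumps with the same control. Denote the replies by $g,g'$, and put $\bar g=(g+g')/2$ and $\zeta=g-g'$. The vectors $\zeta$ of different rounds are i.i.d., and $\mathbb E\|\zeta\|_*^2\le4$. Plain runs use only $g$.

Epoch $j\ge0$ has $n=2^j$ rounds. Let $J_0$ be a sufficiently large absolute power of two. Each epoch $j<J_0$ is a plain run on $\Theta$. Later epochs are grouped into *windows* $J\le j<2J$, where $J=J_0,2J_0,4J_0,\dots$. Given $\kappa\in(0,1/2)$, set
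$$c=\frac{1-2\kappa}8,\quad B=\frac{C_1}c,\quad \Lambda=\log J,\quad M=J^c,\quad \varepsilon^2=\frac B\Lambda,\quad b_j=\frac{2^{j/2}}{J^2}.$$
The absolute constant $C_1\ge1$ is fixed in the Appendix. Each epoch of a window proceeds as follows.

**1. Cells.** Using the $n/2$ rounds of the previous epoch, define the seminorm
$$\hat d_j(v)^2=\frac2n\sum\langle\zeta,v\rangle^2\,\mathbf 1\{\|\zeta\|_*\le b_j\}.$$
The list of cells is *rebuilt* if $j=J$ or if some listed cell has $\hat d_j$-diameter greater than $2\varepsilon$.

To rebuild, choose greedily, from a fixed dense sequence in $\Theta$, a maximal set with mutual $\hat d_j$-distances greater than $\varepsilon/2$. The cells are the closed $\hat d_j$-balls of radius $\varepsilon/2$ around these points, intersected with $\Theta$. If there are more than $M$ of them, use the single cell $\Theta$ instead.

**2. Removal.** A *trial* of size $m$ for cells $S,S'$ makes a plain run of length $m$ on each. Let $a,a'$ be the averages of the controls in these runs. The trial then plays $a'+\frac im(a-a')$ for $i=1,\dots,m$, and returns the average of $\langle g,a-a'\rangle$ over these last $m$ rounds.

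For $m=1,2,4,\dots,n/J^6$ in turn, take the median of $64J+1$ trials for every ordered pair of listed cells. Remove each $S$ whose median against some $S'$ exceeds $48/\sqrt m$, unless this would empty the list. For large $J_0$, this whole step takes at most $n/2$ rounds.

**3. Descent.** Each listed cell has a dual variable $z_S$. If the list was rebuilt or shortened in this epoch, reset all $z_S$ to $0$. Otherwise keep their values. Let $H$ be the convex hull of the listed cells, and set
$$z=0,\quad P_w=J^{-2},\quad P_y=1,\quad \gamma_w=\Lambda/\sqrt n,\quad \gamma_y=1/(J\sqrt n).$$
In each round, write the *fast point* as a convex combination
$$w=\pi_H(z)=\sum_Sp_Sw_S,\qquad w_S\in S,$$
using any Borel selection. Form the *slow point* $y=\sum_Sp_S\pi_S(z_S)$, and play
$$x=\frac{\gamma_wP_w\,w+\gamma_yP_y\,y}{\gamma_wP_w+\gamma_yP_y}.$$
With $r_w=\langle\bar g,x-w\rangle$ and $r_y=\langle\bar g,x-y\rangle$, update
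$$z\leftarrow z+\frac{1-2\gamma_w\langle g',x-w\rangle}{\sqrt n}\,g,\qquad z_S\leftarrow z_S+\frac{p_S\,g}{\sqrt{Jn}},$$
$$P_w\leftarrow P_w(1+\gamma_wr_w),\qquad P_y\leftarrow P_y(1+\gamma_yr_y).$$

**4. Alarm.** The descent ends early after a round in which $\|\bar g\|_*>1/(6\gamma_w)$, or in which the sum of $\langle\zeta,y-w\rangle^2$ over the current descent exceeds $7\varepsilon^2n$. The rest of the epoch is then a plain run on $\Theta$.

### C. Algorithm 2: Small Directional Variance

Suppose that a number $s$ is known such that
$$\mathbb E\langle\xi_1,x-x'\rangle^2\le s^2\qquad\text{for all }x,x'\in\Theta. \tag{3}$$
We may assume $s\le3K$. This algorithm uses single jumps rather than rounds.

Cut stage $i\ge0$, consisting of the jumps $2^i\le k<2^{i+1}$, into at most $(i+1)^2$ blocks of length at most $\lceil2^i/(i+1)^2\rceil$. In this stage let
$$\gamma=\min\Bigl\{\frac1{16},\ \frac{(i+1)^3}{s2^{i/2}+2^{i/4}}\Bigr\}.$$

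Start with one *copy*, with dual variable $0$. At the start of each block, replace every copy by descendants with the same dual variable, one for each step size $\eta\in\{0,2^{-i},2\cdot2^{-i},\dots,3\}$. Give each descendant $e$ the weight $P_e=1$.

With $w_e=\pi_\Theta(z_e)$, play $x=\sum P_ew_e/\sum P_e$. Put $r_e=\langle g,x-w_e\rangle$ and update
$$P_e\leftarrow P_e\max\{1+\gamma r_e-\gamma^2s^2,\tfrac12\},\qquad z_e\leftarrow z_e+\eta_e(1-2\gamma[r_e])\,g,$$
where $[r]$ is the point of $[-3,3]$ nearest to $r$.

### D. Main Results

The statements are in the original units. Neither algorithm uses $T$ or $\bar\lambda$.

**Theorem 1.** *Under A1–A3, for every $\kappa\in(0,1/2)$, Algorithm 1 satisfies*
$$\mathcal R_T\le\frac{C}{1-2\kappa}\,K\sqrt{\mathbb EX_T}\qquad\text{for all }T>0, \tag{4}$$
$$\mathcal A(\nu)\le C_\kappa K(\log\nu)^{-\kappa}\qquad\text{for all }\nu\ge2. \tag{5}$$

Run the algorithm with a parameter in $(\kappa,1/2)$. Markov's inequality applied to (5) then gives
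$$\mathcal R_T\le K\sqrt{\bar\lambda T}\,(\log\bar\lambda T)^{-\kappa}$$
outside a set of horizons of logarithmic density zero. This set depends on the problem instance.

**Theorem 2.** *Assume A1–A3 and (3), and use Algorithm 2. There are numbers $a_k\ge0$, depending on the instance, such that $\sum_{k=1}^\infty a_k^2\le2K^2$ and, for all $n\ge1$,*
$$R(n)\le\sum_{k\le n}a_k+C\sqrt n\Bigl(\frac K{\log(n+1)}+s\log^3(n+1)\Bigr). \tag{6}$$
*Consequently, for $\nu=\bar\lambda T\ge2$,*
$$\frac{\mathcal R_T}{\sqrt\nu}\le\sqrt2K+\frac{CK}{\log\nu}+Cs\log^3\nu,\qquad \mathcal A(\nu)\le\frac{CK}{\sqrt{\log\nu}}+Cs\log^3\nu. \tag{7}$$

**Theorem 3.** *Let $\Theta$ be the Euclidean unit ball and $V(x)=\|x\|_2^2/2$.*

*(i) Let $\sigma=0$ and $N\ge2n$. Let $a_1\ge\dots\ge a_n\ge0$ satisfy $\sum a_k^2\le2K^2$. For every strategy, some $Q$ satisfying A1 has $\Delta_k\ge a_k$ for all $k\le n$.*

*(ii) Let $L=\sigma=1$, $A\ge1$ and $N\ge j_0=\lceil\log_2(32A^2)\rceil$. There are a loss $Q_0$ satisfying A1 and independent, non-identically distributed, centered Gaussian noises with $\mathbb E\|\xi_k\|_2^2\le1$ that have the following property. Any strategy with $R(n)\le A\sqrt n$ for all $n$ and all $Q$ satisfying A1 has, on $Q_0$,*
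$$R(2^j)\ge\tfrac12e^{-512A^2}\,2^{j/2}\qquad\text{for all }j_0\le j\le N.$$

In (i), take constant intensity $\bar\lambda$ and $n=\lceil\nu\rceil$. The choice $a_k=K\sqrt{2/n}$ shows that the coefficient $\sqrt2$ in (7), half of that in (1), cannot be lowered. The choice $a_k=K\sqrt{2/(k(1+\log n))}$ gives $\mathcal A(\nu)\ge K/(C\sqrt{\log\nu})$, so no exponent above $1/2$ is possible in (5).

Part (ii), with $N\to\infty$, shows that Theorem 1 fails without identical distributions. We do not know whether Theorem 1 holds at $\kappa=1/2$.

## IV. EXAMPLE

A dispatcher splits each incoming request among $N$ servers in proportions $\theta$. The request costs $\langle\rho,\theta\rangle+q(\theta)$. Here $\rho$ is an i.i.d. vector of unit prices with finite second moment, revealed after the decision, and $q$ is a known convex Lipschitz congestion charge.

The vector $\rho+\partial q(\theta)$ is an oracle satisfying A3. With the $\ell_1$ norm and the entropy proxy function, $K^2=(L^2+\sigma^2)\log N$. Theorem 1 applies even if $q$ is nonsmooth and the optimal split is not unique.

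Theorem 2 is useful when the noise is spread over many directions. On the Euclidean unit ball with noise covariance $\sigma^2I/N$, one may take $s=2\sigma/\sqrt N$. If $N\ge\log^8\nu$, the terms with $s$ in (7) are $O(K/\log\nu)$.

## APPENDIX

We first pass from jumps to continuous time. Put $t=\bar\lambda T$, and let $Y$ be Poisson with mean $t$. Then $Y$ stochastically dominates $X_T$, and $\mathbb E(Y-2t)_+\le\operatorname{Var}Y/(4t)=1/4$. Since $0\le\Delta_k\le3K$,
$$\mathcal R_T\le\mathbb ER\bigl(\min\{Y,\lceil2t\rceil\}\bigr)+K. \tag{8}$$
Splitting the integral in $\mathcal A$ into dyadic intervals therefore gives
$$\mathcal A(\nu)\le\frac C{\log\nu}\Bigl(K+\sum_{0\le j\le\log_2\nu+2}2^{-j/2}R(2^j)\Bigr). \tag{9}$$

### A. Proof of Theorem 1

Count the regret once per round, and write the mean regret of epoch $j$ as $e_j\sqrt n$. For $j<J_0$ we have $e_j\le\sqrt2$. Now fix a window, and put $\delta_S=\min_SQ-Q^*$. We take $J_0$ large enough that $\gamma_y\le\gamma_w\le1/6$ and $n\ge J^6$.

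**Step 1: removal is accurate and cheap.** The output of a trial estimates $\delta_S-\delta_{S'}$. Its mean absolute error has three sources:

- The two plain runs contribute at most $\sqrt{2/m}$ each.
- The Riemann sum of the monotone derivative along the segment contributes at most $6/m$.
- The noise contributes at most $3/\sqrt m$.

The total is at most $12/\sqrt m$. Say that a median *errs* if it differs from $\delta_S-\delta_{S'}$ by more than $48/\sqrt m$. By Markov's and Hoeffding's inequalities, this has conditional probability at most $e^{-8J}$. A window contains at most $2J^3$ medians, so some median errs with probability at most $2^{-4J}$. As $n\le2^{2J}$, errors contribute at most $3\cdot2^{-3J}$ to $e_j$.

While no error has occurred, a cell containing $\theta^*$ stays on the list. Every cell surviving size $m$ then has $\delta_S\le96/\sqrt m$. By convexity, a trial of the next size has mean regret at most $C\sqrt m$.

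Since $M^2\le J$, the removal step has mean regret at most $CJ^2\sqrt{n/J^6}=C\sqrt n/J$. In the absence of errors, it ends with
$$\theta^*\in H,\qquad \max_S\delta_S\le96J^3/\sqrt n. \tag{10}$$

**Step 2: a bound for every epoch.** Let $\sum$ denote summation over the rounds of the descent, and let $\sum'$ omit the alarm round, if there is one. Whether a round belongs to $\sum$ is known before its replies arrive.

The choice of $x$ keeps $P_w+P_y=1+J^{-2}$. Before the alarm, $|\gamma_wr_w|\le1/2$ and $|\gamma_yr_y|\le1/2$. Using $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we obtain
$${\sum}'r_w\le3\sqrt n+\gamma_w{\sum}'r_w^2,\qquad {\sum}'r_y\le\frac{\sqrt n}J+\gamma_y{\sum}'r_y^2. \tag{11}$$

Put $D=r_w-\gamma_w\langle g,x-w\rangle\langle g',x-w\rangle$. We have
$$r_w^2=\langle g,x-w\rangle\langle g',x-w\rangle+\tfrac14\langle\zeta,x-w\rangle^2,$$
and $x$ lies between $w$ and $y$. Thus (11) and the alarm rule give
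$${\sum}'D\le3\sqrt n+\tfrac74\gamma_w\varepsilon^2n\le(3+2B)\sqrt n.$$
The conditional second moment of $D$ is at most $C$, because $g$ and $g'$ are conditionally independent. The alarm round therefore contributes at most $\mathbb E(\sum D^2)^{1/2}\le C\sqrt n$. Hence $\mathbb E\sum D\le CB\sqrt n$.

In a given round, let $h=\partial Q(x)$ and consider the convex function
$$f(v)=-\langle h,x-v\rangle+\gamma_w\langle h,x-v\rangle^2.$$
The vector $(1-2\gamma_w\langle g',x-w\rangle)g$ has conditional mean $\nabla f(w)$ and second moment at most $C$. If $\theta^*\in H$, then (2) gives
$$\mathbb E\sum\bigl(f(w)-f(\theta^*)\bigr)\le C\sqrt n.$$
The conditional mean of $D$ is $-f(w)$. Moreover, $Q(x)-Q^*\le\langle h,x-\theta^*\rangle\le3$, so $-f(\theta^*)\ge(Q(x)-Q^*)/2$.

These estimates hold conditionally on the history before the descent. Including the plain run after an alarm, we conclude:
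$$\text{if }\theta^*\in H,\text{ the rest of the epoch has conditional mean regret at most }CB\sqrt n. \tag{12}$$
With Step 1, this gives $e_j\le CB$. Summing over epochs yields $R(k)\le CB\sqrt k$, and Jensen's inequality proves (4).

**Step 3: the list seldom changes.** For independent centered vectors $v_i$,
$$\mathbb E\max_{x\in\Theta}\Bigl\langle\sum_iv_i,x\Bigr\rangle\le\Bigl(2\sum_i\mathbb E\|v_i\|_*^2\Bigr)^{1/2}. \tag{13}$$
Indeed, $\eta$ times the left side is at most $1+\mathbb EW_\Theta(-\eta\sum v_i)\le1+\frac{\eta^2}2\sum\mathbb E\|v_i\|_*^2$, and we optimize over $\eta>0$.

Let $\tilde\zeta=\zeta\mathbf 1\{\|\zeta\|_*\le b_j\}$ and $d_j(v)^2=\mathbb E\langle\tilde\zeta,v\rangle^2$. Let $\mathcal E_j$ be the event that the sample from the previous epoch satisfies
$$\sup_{v\in\Theta-\Theta}|\hat d_j(v)^2-d_j(v)^2|\le\varepsilon^2,\qquad \frac2n\sum_i\|\tilde\zeta_i\|_*^2\le5.$$
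The square function is $6b_j$-Lipschitz on $[-3b_j,3b_j]$. Symmetrization, the Rademacher contraction inequality [15, Theorem 4.12] and (13) bound the mean of the supremum by $Cb_j/\sqrt n=C/J^2$. The second average has mean at most $4$ and variance at most $8/J^4$. Therefore
$$\mathbb P(\mathcal E_j^c)\le C\Lambda/J^2. \tag{14}$$

Sudakov's inequality [15, Theorem 3.18] states that, for a centered Gaussian process $G$, a set that is $\rho$-separated in the canonical metric has log-cardinality at most $C(\mathbb E\sup G)^2/\rho^2$. Apply it, with the sample fixed, to
$$G_x=\sqrt{2/n}\sum_i\omega_i\langle\tilde\zeta_i,x\rangle,$$
where the $\omega_i$ are independent standard normal variables. Its canonical metric is $\hat d_j$. On $\mathcal E_j$, (13) gives $\mathbb E\sup G\le\sqrt{10}$.

A rebuilding on $\mathcal E_j$ thus produces at most $\exp(C_1/\varepsilon^2)=M$ cells, for an absolute constant $C_1$. This fixes $C_1$. It follows that on $\mathcal E_j$, whether or not the list is rebuilt, every listed cell has $d_j$-diameter at most $\sqrt5\,\varepsilon$.

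Suppose all $\mathcal E_j$ in the window hold, and let $i<j$ be consecutive rebuildings. Some difference $v$ of two points in a cell has $\hat d_i(v)\le\varepsilon$ and $\hat d_j(v)>2\varepsilon$. Hence
$$\varepsilon^2<d_j(v)^2-d_i(v)^2\le9\,\mathbb E\|\zeta\|_*^2\mathbf 1\{b_i<\|\zeta\|_*\le b_j\}.$$
The intervals $(b_i,b_j]$ are disjoint, so there are at most $1+36/\varepsilon^2\le C\Lambda$ rebuildings.

Divide the window into *series*, starting a new one at each epoch in which the $z_S$ are reset. Each rebuilding accounts for at most $M$ series, and there are never more than $J$ series. By (14), their number $Z$ satisfies
$$\mathbb EZ\le C\Lambda M. \tag{15}$$

**Step 4: alarms are rare.** Every random variable $U\ge0$ satisfies
$$\sum_j2^j\,\mathbb P(U>2^{j/2})\le2\,\mathbb EU^2.$$
Apply this to $U=6\Lambda(1+\|\xi\|_*+\|\xi'\|_*)$, where $\xi,\xi'$ are the noises of one round. The expected number of epochs containing a round with $\|\bar g\|_*>1/(6\gamma_w)$ or $\|\zeta\|_*>\sqrt n$ is then at most $C\Lambda^2$.

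Next consider the rounds with $b_j<\|\zeta\|_*\le\sqrt n$. By Markov's inequality, their contribution to $\sum\langle\zeta,y-w\rangle^2$ exceeds $\varepsilon^2n$ with probability at most
$$9\varepsilon^{-2}\,\mathbb E\|\zeta\|_*^2\mathbf 1\{b_j<\|\zeta\|_*\le2^{j/2}\}.$$
A number lies in at most $C\Lambda$ of these intervals. These probabilities therefore sum over the window to at most $C\Lambda^2$.

Finally, $y-w=\sum_Sp_S(\pi_S(z_S)-w_S)$, so $d_j(y-w)^2\le5\varepsilon^2$ on $\mathcal E_j$. The sum $\sum\langle\tilde\zeta,y-w\rangle^2$ then has compensator at most $5\varepsilon^2n$. Its martingale part has variance at most $Cnb_j^2$. The sum thus exceeds $6\varepsilon^2n$ with conditional probability at most $C\Lambda^2/J^4$.

Together with (14), these three estimates show that the probabilities $q_j$ of an alarm in epoch $j$ satisfy
$$\sum_{J\le j<2J}q_j\le C\Lambda^2. \tag{16}$$

**Step 5: summation over the window.** Call an epoch *clean* if $\max_S\delta_S\le1/(J\sqrt n)$ after the removal step. This is determined before the descent.

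Within a series, $\max_S\delta_S$ is constant while $n$ doubles. The clean epochs therefore form an initial segment of the series. If no median errs, (10) leaves room for at most $C\Lambda$ other epochs in the series. By (12) and (15), the epochs that are not clean contribute at most $CB\Lambda^2M$ to $\sum_je_j$, apart from their removal steps.

Let $u_S$ minimize $Q$ on $S$, and put $u=\sum_Sp_Su_S$. In a round of a clean epoch, convexity gives
$$Q(x)-Q^*\le\langle h,x-y\rangle+\langle h,y-u\rangle+\frac1{J\sqrt n}. \tag{17}$$

The first term is the conditional mean of $r_y$, whose conditional second moment is at most $18$. By (11), and by the Cauchy–Schwarz inequality for the alarm round,
$$\mathbb E\,\mathbf 1_{\rm clean}\sum r_y\le C\sqrt n\,\bigl(J^{-1}+\sqrt{q_j}\bigr).$$

For the second term, let $\Phi=\sum_SF_{S,u_S}(z_S)$. Add the inequalities (2) over the cells and use $\sum_Sp_S^2\le1$. This gives
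$$\frac1{\sqrt n}\,\mathbb E\,\mathbf 1_{\rm clean}\sum\langle h,y-u\rangle\le\sqrt J\;\mathbb E\,\mathbf 1_{\rm clean}\bigl(\Phi^{\rm in}_j-\Phi^{\rm out}_j\bigr)+\frac1{\sqrt J},$$
where the superscripts refer to the start and end of the descent. Over the clean initial segment of a series, the differences telescope to at most $M$.

The last term of (17) and the removal step each contribute at most $C/J$ to $e_j$. The plain run after an alarm contributes at most $\sqrt2\,q_j$. Using (15) and (16), we obtain
$$\sum_{J\le j<2J}e_j\le C\bigl(B\Lambda^2M+\Lambda M^2\sqrt J\bigr)\le C_\kappa J^{1-\kappa},$$
because $M^2=J^{2c}$ and $1-\kappa=\frac12+4c$.

Summing over windows gives $\sum_{j\le J}e_j\le C_\kappa J^{1-\kappa}$ for all $J\ge1$. Since $R(2^j)\le2\sum_{i\le j}2^{i/2}e_i$, inequality (9) proves (5). ∎

### B. Proof of Theorem 2

Fix a block $I$ of length $l$ in stage $i$. At most $(i+1)^3$ blocks have begun, so the logarithm of the number of copies is at most $2(i+1)^4$.

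**The weights.** Let $\bar r_e$ be the conditional mean of $r_e$, and put $\chi=r_e-\bar r_e$ and $t=\gamma r_e-\gamma^2s^2$. Since $\gamma|\bar r_e|+\gamma^2s^2\le1/4$,
$$\max\{1+t,\tfrac12\}\le1+t+(\gamma|\chi|-\tfrac14)_+\le1+t+\gamma^2\chi^2.$$
By (3), the conditional mean of this multiplier is at most $1+\gamma\bar r_e$. As $\sum_eP_e\bar r_e=0$, the total weight is a supermartingale.

For all real $t$ we have $\log\max\{1+t,\frac12\}\ge t-t^2$. The conditional mean of $t-t^2$ is at least $\gamma\bar r_e-\gamma^2\bar r_e^2-3\gamma^2s^2$. Jensen's inequality now gives, for each fixed copy,
$$\mathbb E\sum_{k\in I}(\bar r_e-\gamma\bar r_e^2)\le\frac{2(i+1)^4}\gamma+3\gamma s^2l. \tag{18}$$

**One copy.** Define the convex function $\psi$ by $\psi(0)=0$ and $\psi'(r)=2[r]$. Then $\psi(r)\le r^2$, with equality on $[-3,3]$. The convex function
$$f(w)=-\langle g,x-w\rangle+\gamma\psi(\langle g,x-w\rangle)$$
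has gradient $v=(1-2\gamma[r_e])g$ at $w_e$. Conditionally on the past, Jensen's inequality and (3) give
$$\mathbb Ef(w_e)\ge-\bar r_e+\gamma\bar r_e^2,\qquad \mathbb Ef(\theta^*)\le-(1-3\gamma)\bigl(Q(x)-Q^*\bigr)+\gamma s^2.$$
Since $\|v-g\|_*\le6\gamma\|g\|_*$, the last bracket in (2) is at most
$$(L+9\gamma)^2+(\sigma+18\gamma)^2\le1+70\gamma.$$

Put $E_I=2(i+1)^4/\gamma+4\gamma s^2l$ and $G_I=(1-3\gamma)\sum_{k\in I}\Delta_k-E_I$. Combining (2) and (18), with $F=F_{\Theta,\theta^*}(z_e)$, yields
$$\eta_eG_I\le\mathbb EF^{\rm in}-\mathbb EF^{\rm out}+\tfrac12(1+70\gamma)\eta_e^2l. \tag{19}$$

**A line of descendants.** Let $\eta_I$ be the largest grid value with $(1+70\gamma)\eta_Il\le(G_I)_+$. These numbers are deterministic, so they specify one fixed line of descendants. Along this line, (19) gives
$$\tfrac12\eta_I^2l\le\mathbb EF^{\rm in}-\mathbb EF^{\rm out}.$$
Set $a_k=\eta_I$ for $k\in I$. Telescoping shows that $\sum_ka_k^2\le2$.

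Since $G_I\le3l$, we have $\eta_I<3$. Maximality of $\eta_I$ then gives $G_I\le(1+70\gamma)(\eta_I+2^{-i})l$, and hence
$$\sum_{k\in I}\Delta_k\le\eta_Il+C\bigl(\gamma\eta_Il+2^{-i}l+E_I\bigr).$$
Over stage $i$, the remainders add up to at most
$$C\Bigl(\gamma2^{i/2}+1+\frac{(i+1)^6}\gamma+\gamma s^22^i\Bigr)\le C2^{i/2}\Bigl(\frac1{i+1}+s(i+1)^3\Bigr).$$
Completing the last block adds at most $\eta_Il\le\sqrt{2l}\le C2^{i/2}/(i+1)$. Summing over stages proves (6).

The first bound in (7) follows from (8) and $\sum_{k\le n}a_k\le\sqrt{2n}$. The second follows from (9) and
$$\sum_{j\le J}2^{-j/2}\sum_{k\le2^j}a_k\le C\sum_{k\le2^J}\frac{a_k}{\sqrt k}\le C\sqrt J.\qquad∎$$

### C. Proof of Theorem 3

**(i)** We use the resisting oracle of [2] with unequal offsets. Here $2K^2=L^2$.

After the control $x_k$ is chosen, select a unit vector $v_k$ orthogonal to $x_1,\dots,x_k$ and to $v_1,\dots,v_{k-1}$. This is possible because $N\ge2n$. Put $f_k(x)=L\langle v_k,x\rangle+a_k$. Return the gradient of the first of $f_1,\dots,f_k$ that is maximal at $x_k$.

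For $m>k$ we have $f_m(x_k)=a_m\le a_k=f_k(x_k)$. The replies are therefore those of $Q=\max_{k\le n}f_k$, with the same rule for ties. We have $Q(x_k)\ge a_k$, while $Q$ vanishes at the point $-L^{-1}\sum a_kv_k\in\Theta$.

**(ii)** Let $\delta_j=4A2^{-j/2}$ for $j_0\le j\le N$, so that $\sum\delta_j^2\le1$. Put $Q_0(x)=\sum_j\delta_j|x^{(j)}|$. Obtain $Q_j$ from $Q_0$ by replacing $|x^{(j)}|$ with $1-x^{(j)}$. All these functions satisfy A1 and have minimum $0$. Choose their subgradients coordinatewise.

Let the coordinates of the noises be independent centered Gaussian variables. Give $\xi_k^{(j)}$ variance $\frac14\sqrt{k2^{-j}}$ if $k\le2^j$, and variance $0$ otherwise. For each $k$, these variances sum to less than $1$.

Fix $j$ and put $n=2^j$. Let $\mathbb P_j$ and $\mathbb P_0$ be the laws of the first $n$ replies under $Q_j$ and $Q_0$. The conditional means differ only in coordinate $j$, by at most $2\delta_j$. The chain rule gives
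$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le8\delta_j^2\sum_{k\le n}\sqrt{n/k}\le256A^2.$$

Let $\bar x$ be the average of $x_1^{(j)},\dots,x_n^{(j)}$. The assumed regret bound for $Q_j$ gives $\mathbb E_j(1-\bar x)\le1/4$, so $\mathbb P_j(\bar x\ge1/2)\ge1/2$. Data processing for this event yields
$$256A^2\ge\tfrac12\log\frac1{\mathbb P_0(\bar x\ge1/2)}-\log2.$$
Thus $\mathbb P_0(\bar x\ge1/2)\ge\frac14e^{-512A^2}$. On this event, the regret for $Q_0$ is at least $n\delta_j/2\ge2\sqrt n$. ∎
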